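# A Short Proof of the Optimal Minimax Rate against Non-smooth Alternatives

Claude

*Autonomous unpublished manuscript*

**Abstract**

This note gives a short proof of the theorem of Hitomi, Iwasawa, and Nishiyama (2020) on specification testing in instrumental variable regression. The theorem states that the optimal minimax rate against their non-smooth alternatives is $n^{-1/4}$, and that a nearest neighbor test attains it when the error variance is unknown. We keep their statistic and allow any number of instruments. Once the nearest neighbor pairs are sorted by distance, the statistic is asymptotically a martingale divided by the square root of its own quadratic variation under the null. Uniform power follows from a pointwise inequality. A counting argument replaces the wavelet and projection calculations in the lower bound. Only second moments and first derivatives of the model are used.

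**Keywords:** minimax testing; conditional moment restriction; nearest neighbor graph; martingale

**JEL Classification:** C12; C14

## 1 Introduction

This note revisits the question of how small a misspecification can be detected uniformly when the true regression function may be rough. Hitomi, Iwasawa, and Nishiyama (2020), hereafter HIN, find the answer $n^{-1/4}$ for instrumental variable (IV) regression. Their theorem consists of three propositions: a lower bound for all tests, the null distribution of a nearest neighbor statistic, and the uniform power of that statistic. We prove all three. Some conventions that HIN use in their proofs are left implicit in their statements, and Sections 2 and 3 make them explicit.

The result matters in applications because demand and Engel curves can have kinks, while the form of heteroskedasticity is seldom known. The test needs neither a bandwidth nor a variance model.

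The minimax theory of testing is developed by Ingster (1993), whose random-sign prior and second moment method we use. Guerre and Lavergne (2002) treat parametric regression nulls. They obtain the optimal rate for smooth alternatives and the lower bound $n^{-1/4}$ for rough ones. Tests based on neighboring observations include those of Yatchew (1988), Jun and Pinkse (2009), and Li, Li, and Liu (2016).

Two recent studies analyze related statistics for conditional mean independence. Chatterjee, Niu, and Bhattacharya (2026) derive a normal limit by Stein's method, with more than eight moments. Liu, Zhu, Liao, Tian, and Zhou (2026) establish normality and consistency with held-out residuals and conditional fourth moments. Like the latter authors, we control estimation error by the maximum degree of the graph and express the signal through squared differences along edges. The degree bound, and its use with approximation by continuous functions, go back to Stone (1977). The only earlier proof of the complete theorem that we know is that of HIN, from which we retain conditioning on the instruments and the use of a martingale.

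The proof becomes shorter in three places.

1. **Lower bound.** HIN separate wavelet perturbations from the model by locating their projections on it. We observe that the model is covered by polynomially many small balls, each containing an exponentially small fraction of the perturbations.
2. **Null distribution.** HIN use one martingale for the numerator, and forward and reversed martingale arguments for the denominator. We index a single martingale by the pairs, in order of distance. One truncation then handles both numerator and denominator.
3. **Power.** HIN need a second-order expansion in the parameter and the variance of a sum over a random graph. We use the Cauchy–Schwarz inequality and $2ab\ge a^2-(a-b)^2$, which bounds the signal below by an i.i.d. sum minus a remainder controlled by its mean.

Section 2 sets up the problem, and Section 3 lists the assumptions. Section 4 states the three propositions, and Section 5 concludes. The Appendix proves the propositions, and its two lemmas are proved in Supplemental Material A below.

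## 2 Framework

We observe $n\ge2$ independent copies of $(Y,X,Z)\in\mathbb R\times\mathbb R^{l_x}\times[0,1]^l$. The model is $Y=g(X,\theta)+u$, where $\theta$ lies in a compact set $\Theta\subset\mathbb R^{l_\theta}$ and $X$ may be endogenous. Write $\|\cdot\|$ for the Euclidean norm and $\|f\|_2^2=E[f(Z)^2]$.

**Assumption 1.** *$P(\|Z-z\|=t)=0$ for all $z$ and $t\ge0$. For some $c>0$, $P(\|Z-z\|\le t)\ge ct^l$ whenever $z$ is in the support of $Z$ and $0<t\le\sqrt l$.*

This holds if $Z$ has a density bounded away from zero on the cube. It also permits some coordinates to take finitely many values, provided the remaining ones have such a conditional density.

Put $m(z)=E(Y|Z=z)$, $m_\theta(z)=E[g(X,\theta)|Z=z]$, and $\delta_\theta=m-m_\theta$. The null hypothesis is
$$H_0:\ \delta_{\theta_0}(Z)=0\text{ almost surely for some }\theta_0\in\Theta .$$
For a function $f$ on the cube, define
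$$\operatorname{osc}_n(f)=\sup_{\|x-y\|<n^{-1/l}}|f(x)-f(y)|,\qquad 
\mathcal M_n(L)=\{f:\ \sup|f|\le L,\ \operatorname{osc}_n(f)\le Ln^{-1/4}\}.$$
For a fixed constant $L$, the alternative is
$$H_{n,1}(\rho):\quad m\in\mathcal M_n(L),\qquad \inf_{\theta\in\Theta}\|\delta_\theta\|_2\ge\rho .$$

The class of HIN consists of bounded functions with $|f(x)-f(y)|=o(\epsilon^{l/4-1}\|x-y\|)$ for $\|x-y\|<\epsilon$. Their proofs take $\epsilon=n^{-1/l}$ and let the functions depend on $n$. The condition then reads
$$|f(x)-f(y)|\le o(n^{1/l-1/4})\,\|x-y\|, \tag{1}$$
and their power calculation takes both (1) and boundedness to be uniform over the alternative.

Every such family lies in $\mathcal M_n(L)$ for some $L$ and all large $n$. We prove the upper bound on all of $\mathcal M_n(L)$, and the lower bound with perturbations satisfying (1). Each bound therefore implies its counterpart in HIN.

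This reading cannot be replaced by imposing the $o(\cdot)$ condition separately on each fixed function. For $l\ge4$, that would leave only constants. For $l<4$, it would admit all smooth functions on the cube, against which uniform power is impossible (see the remark in Section A-1).

## 3 Assumptions

We first restrict the model and then the estimator and the error. Throughout, $M$ is a finite constant.

**Assumption 2.** *On the convex hull of $\Theta$, $g(x,\cdot)$ is continuously differentiable and $\|\partial_\theta g(x,\theta)\|\le G(x)$, where $E[G(X)^2]\le M$.*

**Assumption 3.** *The estimator $\hat\theta\in\Theta$ satisfies $\sqrt n(\hat\theta-\theta^*)=O_p(1)$ for a non-random $\theta^*\in\Theta$ depending on the distribution. Under $H_0$, $\theta^*=\theta_0$.*

From now on, $u=Y-g(X,\theta^*)$.

**Assumption 4.** *$E(u^2|Z)\le M$ almost surely.*

**Assumption 5.** *For some $L_g<L$, all large $n$, and all $\theta\in\Theta$, $m_\theta\in\mathcal M_n(L_g)$.*

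For families $\mathcal P_n$ of distributions, $A_n=O_p(1)$ *uniformly* means
$$\lim_{t\to\infty}\limsup_{n\to\infty}\sup_{P\in\mathcal P_n}P(|A_n|>t)=0 .$$
The assumptions hold uniformly if their constants are common to the families and Assumption 3 holds in this sense. They correspond to those of HIN as follows.

| Assumption here | Assumptions in HIN |
|---|---|
| 1 | 1 and 2 |
| 2 | 3 and 4 |
| 3 | 10 and 11(i) |
| 4 | 1 and 7, with $m$ bounded |
| 5 | 8 |

For Assumption 4, write $u=m(Z)+\{Y-m(Z)\}-g(X,\theta^*)$ and bound the three terms. Assumptions 5, 6, 9, and 11(ii) of HIN are not needed.

The comparison uses four conventions from the proofs of HIN.

- Conditional moments assumed finite are bounded by a common constant, as in their Lemma 5. Their null limit theorem does not list their Assumption 7, but its proof uses a bound on $E(u^4|Z)$, which is stronger than our Assumption 4.
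- Derivative bounds hold on segments between parameter values, as their mean value expansions require.
- The null error is not identically zero, since the statistic is standardized.
- The Gaussian distributions admitted in the lower bound include those whose noise is independent of $(X,Z)$. This is the case to which their likelihood ratio applies when tests may use $X$.

## 4 Optimal Minimax Rate

We begin with the lower bound. Fix $\theta_0\in\Theta$ and the distribution of $(X,Z)$. Let $P_h$ be the distribution of the sample when
$$Y=m_{\theta_0}(Z)+h(Z)+\omega,\qquad \omega\sim N(0,1)\text{ independent of }(X,Z).$$
In particular, $P_0$ satisfies $H_0$.

**Proposition 1** (*Lower Bound*). *Let Assumption 2 hold, let $Z$ be uniform on $[0,1]^l$, and let $\rho_n=o(n^{-1/4})$. For any sequence of tests with $P_0(\text{reject})\le\alpha+o(1)$, there are infinitely differentiable functions $h_n$ such that, for large $n$,*
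$$\sup|h_n|=o(n^{-1/4}),\quad \sup\|\nabla h_n\|=o(n^{1/l-1/4}),\quad \inf_{\theta\in\Theta}\|m_{\theta_0}+h_n-m_\theta\|_2\ge\rho_n, \tag{2}$$
*and*
$$P_{h_n}(\text{accept})\ge1-\alpha+o(1).$$

Under Assumption 5, $P_{h_n}$ satisfies $H_{n,1}(\rho_n)$ for large $n$. Moreover, $m_{\theta_0}+h_n$ satisfies (1) whenever $m_{\theta_0}$ does.

We turn to the test. By Assumption 1, the distances between the $Z_i$ are almost surely positive and distinct. Let $Z_{i^*}$ be the nearest neighbor of $Z_i$, and define the symmetric matrix
$$W_{ij}=\mathbb 1\{j=i^*\}+\mathbb 1\{i=j^*\},$$
whose diagonal is zero. For $x\in\mathbb R^n$, put
$$Q(x)=\sum_{i=1}^n x_ix_{i^*}=\sum_{i<j}W_{ij}x_ix_j,\qquad 
V(x)=\Big(\sum_{i<j}W_{ij}^2x_i^2x_j^2\Big)^{1/2}.$$
Let $\mathbf u$ and $\hat{\mathbf u}$ have entries $u_i$ and $\hat u_i=Y_i-g(X_i,\hat\theta)$. The statistic in equation (3) of HIN is
$$T_n=Q(\hat{\mathbf u})/V(\hat{\mathbf u}),$$
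with $0/0=0$. The test rejects when $T_n$ exceeds $z_\alpha$, the $1-\alpha$ quantile of $N(0,1)$.

**Proposition 2.** *For a distribution satisfying $H_0$, Assumptions 1–4, and $E(u^2)>0$,*
$$T_n\xrightarrow{d}N(0,1).$$

The conditional variance may be discontinuous and may vanish on part of the support.

**Proposition 3.** *Let Assumptions 1–5 hold uniformly over $\mathcal P_n$, and let $\mathcal P_n(\rho)$ consist of the members satisfying $H_{n,1}(\rho)$. For every $\beta\in(0,1-\alpha)$, there is a constant $\kappa$ such that*
$$\sup_{P\in\mathcal P_n(\kappa n^{-1/4})}P(T_n\le z_\alpha)\le\beta+o(1).$$

Thus the test has asymptotic level $\alpha$ and any prescribed uniform power at a distance of order $n^{-1/4}$. By Proposition 1, no test has non-trivial uniform power at a distance of smaller order.

## 5 Conclusion

This note derived the optimal minimax rate $n^{-1/4}$ and the rate optimality of the test of HIN. The analysis of the test rests on three facts about the nearest neighbor graph: degrees are bounded, edges have length of order $n^{-1/l}$, and each edge is the shortest at one of its endpoints. The lower bound needs only a polynomial covering number for the model, so no rank or identification condition enters it.

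## References

Chatterjee, A., Niu, Z., & Bhattacharya, B. B. (2026). *Conditional mean independence, global sensitivity analysis, and variable screening using nearest neighbor graphs.* arXiv:2607.04692.

Eppstein, D., Paterson, M. S., & Yao, F. F. (1997). On nearest-neighbor graphs. *Discrete & Computational Geometry*, *17*, 263–282.

Guerre, E., & Lavergne, P. (2002). Optimal minimax rates for nonparametric specification testing in regression models. *Econometric Theory*, *18*, 1139–1171.

Hitomi, K., Iwasawa, M., & Nishiyama, Y. (2020). *Optimal minimax rates against non-smooth alternatives.* KIER Discussion Paper No. 1051, Kyoto University. (All numbering and comparisons refer to this version.)

Ingster, Y. I. (1993). Asymptotically minimax hypothesis testing for nonparametric alternatives. I, II, III. *Mathematical Methods of Statistics*, *2*.

Jun, S. J., & Pinkse, J. (2009). Semiparametric tests of conditional moment restrictions under weak or partial identification. *Journal of Econometrics*, *152*, 3–18.

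Li, H., Li, Q., & Liu, R. (2016). Consistent model specification tests based on $k$-nearest-neighbor estimation method. *Journal of Econometrics*, *194*, 187–202.

Liu, M., Zhu, Q., Liao, J., Tian, L., & Zhou, D. (2026). *Graph-based testing of conditional mean independence with applications to large language model evaluation.* arXiv:2611.01773.

McLeish, D. L. (1974). Dependent central limit theorems and invariance principles. *The Annals of Probability*, *2*, 620–628.

Stone, C. J. (1977). Consistent nonparametric regression. *The Annals of Statistics*, *5*, 595–620.

Tsybakov, A. B. (2009). *Introduction to nonparametric estimation.* Springer.

Yatchew, A. J. (1988). Some tests of nonparametric regression models. In W. A. Barnett, E. R. Berndt, & H. White (Eds.), *Dynamic econometric modeling* (pp. 121–135). Cambridge University Press.

## APPENDIX: Proofs

The letter $C$ denotes constants that do not depend on $n$.

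### A-1 Proof of Proposition 1

Fix a smooth function $\phi$ with compact support in $(0,1)^l$ and $\int\phi^2=1$. Let $r=\max(\rho_n,1/n)$, $k=\lceil n^{1/l}\rceil$, and $N=k^l\ge n$. For $b\in\{-1,1\}^N$, define
$$h_b(z)=4r\sum_{j\in\{0,\dots,k-1\}^l}b_j\,\phi(kz-j).$$
The summands have disjoint supports. Hence $|h_b|\le Cr$ and $\|\nabla h_b\|\le Crn^{1/l}$, which gives the first two conditions in (2). Also,
$$E[h_b(Z)h_{b'}(Z)]=16r^2S,\qquad S=N^{-1}\sum_jb_jb'_j .$$
For uniformly distributed $b$ and any fixed $b'$,
$$E_b\,e^{tS}=\cosh(t/N)^N\le e^{t^2/(2n)}. \tag{A.1}$$

*Separation.* We use the counting argument behind the Varshamov–Gilbert bound (see Tsybakov, 2009, Chapter 2). Call $b$ bad if $h_b$ violates the last condition in (2), and good otherwise. Assumption 2 gives $\|m_\theta-m_{\theta'}\|_2\le\sqrt M\|\theta-\theta'\|$. Since $r\ge1/n$, the set $\{m_\theta-m_{\theta_0}:\theta\in\Theta\}$ is covered by $Cn^{l_\theta}$ balls of radius $r$. For every bad $b$, the function $h_b$ is within $2r$ of one of their centers.

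If $h_b$ and $h_{b'}$ are within $2r$ of the same center, then
$$32r^2(1-S)=\|h_b-h_{b'}\|_2^2\le16r^2,$$
so $S\ge1/2$. For fixed $b'$, this has probability at most $e^{-n/8}$, by (A.1) with $t=n/2$. The fraction of bad $b$ is therefore at most $Cn^{l_\theta}e^{-n/8}=o(1)$.

*Indistinguishability.* Under $P_0$, the likelihood ratio of $P_{h_b}$ is
$$\Lambda_b=\prod_{i=1}^n\exp\{h_b(Z_i)\omega_i-h_b(Z_i)^2/2\}.$$
Integrate out the $\omega_i$ and use $e^x\le1+x+x^2$ for $|x|\le1$. For large $n$,
$$E_0(\Lambda_b\Lambda_{b'})=\big(Ee^{h_b(Z)h_{b'}(Z)}\big)^n\le\exp(16nr^2S+Cnr^4).$$
By (A.1), the average $\bar\Lambda=2^{-N}\sum_b\Lambda_b$ satisfies
$$E_0(\bar\Lambda-1)^2\le e^{(128+C)nr^4}-1\to0 .$$
Consequently,
$$2^{-N}\sum_bP_{h_b}(\text{reject})\le P_0(\text{reject})+E_0|\bar\Lambda-1|\le\alpha+o(1).$$
A fraction $1-o(1)$ of the $b$ are good, so some good $b$ has $P_{h_b}(\text{reject})\le\alpha+o(1)$. Take this $h_b$ as $h_n$. $\square$

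### A-2 Proof of Proposition 2

Let $\mathbf Z=(Z_1,\dots,Z_n)$. Call $e=\{i,j\}$ an *edge* if $W_{ij}>0$. There are at most $n$ edges, and $W_{ij}\le W_{ij}^2\le2W_{ij}$. Given $\mathbf Z$, the edges are fixed and the observations are independent.

**Lemma 1.** *Under Assumptions 1 and 4, the following hold for constants $D=D(l)$ and $C=C(c,l)$.*

*(i) The row sums of $W$ are at most $D$, and $|x'Wy|\le D\|x\|\|y\|$.*

*(ii) If $a_i=a(Y_i,X_i,Z_i)\ge0$, then $E\sum_{i,j}W_{ij}a_iu_j^2\le DMn\,E(a_1)$.*

*(iii) If $F_e$ depends only on $\mathbf Z$ and the two observations in the edge $e$, then*
$$E\Big[\sum_e\{F_e-E(F_e|\mathbf Z)\}\Big]^2\le2D\,E\sum_eF_e^2 .$$

*(iv) For measurable $f$, $E[f(Z_1)-f(Z_{1^*})]^2\le C\operatorname{osc}_n(f)^2$.*

**Lemma 2.** *Under Assumptions 1–4,*
$$Q(\hat{\mathbf u})-Q(\mathbf u)=O_p(\sqrt n),\qquad V(\hat{\mathbf u})-V(\mathbf u)=O_p(1),$$
*uniformly if the assumptions hold uniformly. For a fixed distribution satisfying $H_0$, the first difference is $o_p(\sqrt n)$.*

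We use the standard martingale central limit theorem (McLeish, 1974, Theorem 2.3) in the following form. If a martingale difference array $(\zeta_{nt})$ satisfies $E\max_t\zeta_{nt}^2\to0$ and $\sum_t\zeta_{nt}^2\xrightarrow{p}1$, then $\sum_t\zeta_{nt}\xrightarrow{d}N(0,1)$.

*The martingale.* For $e=\{i,j\}$, put $\xi_e=W_{ij}u_iu_j$, so that
$$Q(\mathbf u)=\sum_e\xi_e,\qquad V(\mathbf u)^2=\sum_e\xi_e^2 .$$
List the edges by increasing length. The edge $\{i,i^*\}$ is the shortest one containing $i$, so no earlier edge contains $i$. (This is the familiar reason that the graph is a forest; see Eppstein, Paterson, & Yao, 1997.)

Given $\mathbf Z$, the error $u_i$ has mean zero and is independent of $u_{i^*}$ and all earlier products jointly. Hence the $\xi_e$, padded with zeros to length $n$, are martingale differences for the filtration generated by $\mathbf Z$ and the successive products.

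*Its quadratic variation.* Write $\xi_e^2=A_e+B_e$, where
$$A_e=\xi_e^2\,\mathbb 1\{\max(u_i^2,u_j^2)\le n^{1/8}\}\le4n^{1/4}.$$
Lemma 1(ii) gives
$$E\sum_eB_e\le2DMn\,E[u^2\mathbb 1\{u^2>n^{1/8}\}]=o(n).$$
By Lemma 1(iii), $\sum_e\{A_e-E(A_e|\mathbf Z)\}=O_p(n^{3/4})$. With $s_n^2=E[V(\mathbf u)^2|\mathbf Z]$, it follows that
$$E\max_e\xi_e^2=o(n),\qquad V(\mathbf u)^2=s_n^2+o_p(n). \tag{A.2}$$

*Non-degeneracy.* For bounded $f$, the inequality $2ab\ge a^2-(a-b)^2$ yields
$$2\sum_if(Z_i)f(Z_{i^*})\ge\sum_if(Z_i)^2-\sum_i[f(Z_i)-f(Z_{i^*})]^2. \tag{A.3}$$
Let $v(z)=E(u^2|Z=z)$. Then $s_n^2\ge\sum_iv(Z_i)v(Z_{i^*})$. For any $\psi\ge0$, exchangeability and Lemma 1(i) give
$$E\psi(Z_{1^*})=n^{-1}E\sum_i\psi(Z_{i^*})\le D\,E\psi(Z).$$
Thus, by Lemma 1(iv), every Lipschitz function $f$ satisfies
$$E[v(Z_1)-v(Z_{1^*})]^2\le3(1+D)\|v-f\|_2^2+o(1).$$
Lipschitz functions are dense in $L^2(P_Z)$, so the left side tends to zero. Applying (A.3) to $v$ and using the law of large numbers, we get $s_n^2/n\ge\|v\|_2^2/2-o_p(1)$. Here $\|v\|_2>0$ because $E(u^2)>0$.

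Finally, set $\tilde s_n^2=\max(s_n^2,\,n\|v\|_2^2/4)$. This is a function of $\mathbf Z$ and equals $s_n^2$ with probability tending to one. By (A.2), $V(\mathbf u)/\tilde s_n\xrightarrow{p}1$, and McLeish's theorem applies to $\xi_e/\tilde s_n$. Lemma 2 now gives
$$T_n=\frac{Q(\mathbf u)/\tilde s_n+o_p(1)}{V(\mathbf u)/\tilde s_n+o_p(1)}\xrightarrow{d}N(0,1).\qquad\square$$

### A-3 Proof of Proposition 3

All $O_p$ terms in this proof are uniform over $\mathcal P_n(0)$, which does not depend on $\kappa$. Put $\delta=\delta_{\theta^*}$. Then $\delta(Z)=E(u|Z)$, $\delta(Z)^2\le M$, and $\operatorname{osc}_n(\delta)\le2Ln^{-1/4}$.

Lemma 1(ii) gives $E[V(\mathbf u)^2]\le DM^2n$. Apply Lemma 1(iii) to $F_e=W_{ij}u_iu_j$, and then Lemma 2, to obtain
$$V(\hat{\mathbf u})=O_p(\sqrt n),\qquad Q(\hat{\mathbf u})=\sum_i\delta(Z_i)\delta(Z_{i^*})+O_p(\sqrt n).$$
Now use (A.3) with $f=\delta$. The first sum on its right side is $n\|\delta\|_2^2+O_p(\sqrt n)$ by Chebyshev's inequality. The second has expectation $O(\sqrt n)$ by Lemma 1(iv). Therefore
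$$Q(\hat{\mathbf u})-|z_\alpha|V(\hat{\mathbf u})\ge\frac n2\|\delta\|_2^2-\sqrt n\,R_n,\qquad R_n=O_p(1).$$
If $T_n\le z_\alpha$, the left side is at most zero. On $\mathcal P_n(\kappa n^{-1/4})$ we have $n\|\delta\|_2^2\ge\kappa^2\sqrt n$, so
$$P(T_n\le z_\alpha)\le P(R_n\ge\kappa^2/2).$$
For large enough $\kappa$, this is at most $\beta+o(1)$ uniformly. $\square$

**Remark on Section A-1.** The construction there also verifies the claim in Section 2 that the smoothness condition must be uniform. This remark is not used in the proofs.

Fix $n$, let $X=Z$ be uniform, and take $g(x,\theta)=\theta\in[-1,1]$. Choose a smooth bump $0\le\phi\le1$ equal to one on a set of measure at least $1-\eta$, where $\eta<1/4$. Let $m_b=\sum_jb_j\phi(k\,\cdot-j)$ and $Y=m_b(Z)+\omega$, with $k$ now arbitrary and $N=k^l$.

With probability at least $1-n\eta-n^2/N$, the $Z_i$ fall in different cells, at points where $|m_b|=1$. Given such $Z_i$, the mixture over $b$ coincides with the null distribution in which each $Y_i$ is an independent random sign plus $\omega_i$. Moreover,
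$$\inf_\theta\|m_b-\theta\|_2^2\ge1-\eta-\Big(N^{-1}\sum_jb_j\Big)^2,$$
which exceeds $1/2$ for a fraction of $b$ tending to one as $N\to\infty$. Let $N\to\infty$ and then $\eta\to0$. It follows that no test has power above its size uniformly over these smooth, bounded, well-separated alternatives.

## Supplemental Material A: Proofs

### S.A-1 Proof of Lemma 1

(i) Suppose $i\ne k$ and $i^*=k^*=j$. Then $Z_iZ_k$ is the longest side of the triangle $Z_iZ_jZ_k$, so the angle at $Z_j$ exceeds $\pi/3$. By compactness of the unit sphere, the number of directions with pairwise angles above $\pi/3$ is at most some $D-1$ depending only on $l$. Row $j$ therefore sums to $1+\#\{i:i^*=j\}\le D$. By the Cauchy–Schwarz inequality,
$$|x'Wy|^2\le\sum_{i,j}W_{ij}x_i^2\sum_{i,j}W_{ij}y_j^2\le D^2\|x\|^2\|y\|^2 .$$

(ii) For $i\ne j$, conditional independence gives $E(a_iu_j^2|\mathbf Z)\le M\,E(a_i|Z_i)$. Multiply by $W_{ij}$, sum using (i), and take expectations.

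(iii) Given $\mathbf Z$, terms on disjoint edges are independent. Each edge meets at most $2D$ edges, itself included. Bound each remaining conditional covariance by $E(F_e^2+F_{e'}^2|\mathbf Z)/2$ and sum.

(iv) Let $U=n^{1/l}\|Z_1-Z_{1^*}\|$. Cutting the segment from $Z_1$ to $Z_{1^*}$ into $\lfloor U\rfloor+1$ equal pieces gives
$$|f(Z_1)-f(Z_{1^*})|\le(1+U)\operatorname{osc}_n(f).$$
For $0<t\le\sqrt l\,n^{1/l}$, Assumption 1 gives $P(U>t)\le(1-ct^l/n)^{n-1}\le e^{-ct^l/2}$. For larger $t$ the probability is zero. Hence $E(1+U)^2\le C$. $\square$

### S.A-2 Proof of Lemma 2

Put $\Delta=\hat\theta-\theta^*$, $G_i=G(X_i)$, and $\mathbf d=\mathbf u-\hat{\mathbf u}$. Then $|d_i|\le\|\Delta\|G_i$. Markov's inequality and Assumptions 2–4 give $\|\mathbf d\|=O_p(1)$ and $\|\mathbf u\|=O_p(\sqrt n)$. By Lemma 1(i),
$$Q(\hat{\mathbf u})-Q(\mathbf u)=-\mathbf d'W\mathbf u+\tfrac12\mathbf d'W\mathbf d=-\mathbf d'W\mathbf u+O_p(1)=O_p(\sqrt n).$$

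Next, $V(x)$ is the Euclidean norm of $(W_{ij}x_ix_j)_{i<j}$, and $\hat u_i\hat u_j-u_iu_j=d_id_j-d_iu_j-u_id_j$. The triangle inequality and Lemma 1(ii) give
$$|V(\hat{\mathbf u})-V(\mathbf u)|^2\le6\|\mathbf d\|^4+6\|\Delta\|^2\sum_{i,j}W_{ij}G_i^2u_j^2=O_p(1).$$
These bounds involve only $D$, $M$, and the tails of $\sqrt n\|\Delta\|$, which proves uniformity.

For a fixed null distribution, it remains to show that $\mathbf d'W\mathbf u=o_p(\sqrt n)$. Write $d_i=\Delta'\gamma_i+q_i$ with $\gamma_i=\partial_\theta g(X_i,\theta_0)$. Let
$$J_n(x)=\sup_\theta\|\partial_\theta g(x,\theta)-\partial_\theta g(x,\theta_0)\|,$$
where $\theta$ ranges over the points of the convex hull of $\Theta$ within $n^{-1/4}$ of $\theta_0$. Since $J_n\le2G$ and $J_n\to0$ pointwise, $E[J_n(X)^2]\to0$. With probability tending to one, $|q_i|\le\|\Delta\|J_n(X_i)$ for all $i$. Thus $\|\mathbf q\|=o_p(1)$, and Lemma 1(i) gives $\mathbf q'W\mathbf u=o_p(\sqrt n)$.

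The remaining part of $\mathbf d'W\mathbf u$ is $\Delta'\sum_eF_e$, where $F_{\{i,j\}}=W_{ij}(\gamma_iu_j+\gamma_ju_i)$. Because $i\ne j$, we have $E(F_e|\mathbf Z)=0$ under $H_0$, even when $X$ is endogenous. Lemma 1(ii) gives $E\sum_e\|F_e\|^2\le4DM^2n$. Applying Lemma 1(iii) to each coordinate yields $\sum_eF_e=O_p(\sqrt n)$, so $\Delta'\sum_eF_e=O_p(1)$. $\square$
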